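# Low-rank integrators of arbitrary order with stiffness-independent error bounds for semilinear dissipative and Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust integrators for dynamical low-rank approximation are insensitive to small singular values. Their high-order error bounds, however, deteriorate when a spatial mesh is refined. We construct fixed-rank integrators of every order for matrices and Tucker tensors, with error bounds that depend neither on small singular values nor on the stiffness. The right-hand side is the sum of a dissipative Kronecker-sum operator and a Lipschitz term with small normal component. The exact solution has to be smooth in time, and the step size has to be small in terms of the rank.

With exactly solved substeps, the bound holds for all such operators and needs no smoothing property or spatial regularity. A fully discrete variant uses a fixed number of one-dimensional resolvents and exponential functions per step. It satisfies the same bound if the solution is also smooth in space, or if a sector condition holds that covers the heat and Schrödinger equations. The proof shows that, under this condition, smoothness in time limits the mean frequency of all relevant singular vectors, even for spatially rough solutions.

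## 1 Introduction

Dynamical low-rank approximation (DLRA) [2] evolves the factors of a low-rank approximation to the solution of a large matrix or tensor differential equation
$$\dot A(t)=F(t,A(t)).\tag{1}$$
The projector-splitting integrator [3] and the basis-update & Galerkin (BUG) integrators [4–6] do so with error bounds that are independent of small singular values. Higher orders are treated in [7–10], and second order for tensors in [11]. Hauck, Kusch and Schotthöfer [1] proposed BUG integrators of general order $p$ whose substeps can be solved by implicit or exponential methods.

The typical bound has the form $C(\delta+\varepsilon+h^p)$. Here $\delta$ is the initial error, $h$ is the step size, and $\varepsilon$ bounds the component of $F$ normal to the low-rank manifold. The constant $C$ depends on the Lipschitz constant or on derivatives of $F$, so the bound says nothing about a finely discretized partial differential equation. Stiff problems are the main motivation of [1], and an error bound for them is left open there.

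We prove such a bound, for new integrators and for right-hand sides $F=\mathcal L+G$ with a stiff linear part $\mathcal L$ and a Lipschitz part $G$. The contributions are as follows.

- **(i)** For every $p$ we construct a parallel integrator of rank $r$ with error at most $C(\delta+\varepsilon+r^{2p+3}h^p)$, provided that $\delta+\varepsilon+r^7h$ is small. With exact substeps, $\mathcal L$ may be any dissipative Kronecker sum, including skew-adjoint and non-normal ones. The only derivatives that enter $C$ are time derivatives of $A(t)$ and $G(t,A(t))$.
- **(ii)** A fully discrete variant has the same bound under a sector condition or under spatial regularity. It uses bases with at most $2r$ columns. Its number of operations per step is independent of $h$ and of the stiffness.
- **(iii)** Under the sector condition we bound the mean frequencies of the singular vectors of $A(t)$ by its regularity in time (Proposition 2). This estimate takes the place of parabolic smoothing.
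- **(iv)** For bounded $G$, the global normal-component assumption of [1] forces $\mathcal L$ to be a Kronecker sum (Proposition 1). Within that framework, (i) therefore covers every dissipative linear stiff part.

Section 2 reviews work on stiff problems. Section 3 presents the integrators and the error bound, which is proved in Sections 4 and 5. Section 6 gives implementation details, Section 7 an example, and Section 8 a conclusion.

## 2 Low-rank integrators for stiff problems

We work with real or complex tensors of size $n_1\times\dots\times n_N$, where $N\ge2$. The Frobenius norm is $\|\cdot\|$, with inner product $\langle\cdot,\cdot\rangle$, and the spectral norm is $\|\cdot\|_2$. We write $Y_{(i)}$ for the $i$-th matricization and $Y\times_iE$ for the tensor with $i$-th matricization $EY_{(i)}$.

Let $\mathcal M$ be the closed set of tensors whose matricizations all have rank at most $r$. For $Y\in\mathcal M$, let $P(Y)$ be the orthogonal projector onto the tangent space at $Y$ of the manifold of tensors with the same multilinear rank as $Y$. The truncated higher-order singular value decomposition $[\![X]\!]_r\in\mathcal M$ satisfies [20]
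$$\|X-[\![X]\!]_r\|\le\sqrt N\,\operatorname{dist}(X,\mathcal M).\tag{2}$$

We consider
$$F(t,Y)=\mathcal LY+G(t,Y),\qquad \mathcal LY=\sum_{i=1}^NY\times_iD_i.\tag{3}$$
For matrices, $\mathcal LY=D_1Y+YD_2^\top$. In general,
$$(\mathcal LY)_{(i)}=D_iY_{(i)}+Y_{(i)}\widehat D_i,$$
where $\widehat D_i$ is the transposed Kronecker sum of the other $D_l$.

For matrices, Ostermann, Piazzola and Walach [12] analysed a Lie–Trotter splitting of (3) in the parabolic case. Scalone and Guglielmi [13] treat a Strang splitting. Carrel and Vandereycken [14] proposed projected exponential methods, which apply $\varphi$-functions of the full operator $\mathcal L$ by Krylov approximation. These methods have order at most two. Thresholding and step-truncation methods [15, 16] have a different aim, namely control of adaptively chosen ranks. We know of no published stiffness-independent bound of arbitrary order for a fixed-rank integrator.

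The form (3) is dictated by the usual assumptions. The following is an infinitesimal version of the classical description of rank-one preservers [21].

**Proposition 1.** *Let $\mathcal L$ be any linear operator and let $G$ be bounded. If $(I-P(Y))(\mathcal LY+G(t,Y))$ is bounded on the rank-one tensors, then $\mathcal L$ is a Kronecker sum. If $\mathcal L$ is dissipative, the $D_i$ can be chosen dissipative.*

*Proof.* Scaling $Y$ to infinity gives $(I-P(Y))\mathcal LY=0$ for $Y=u_1\otimes\dots\otimes u_N$. Hence $\operatorname{tr}\big(\mathcal L\bigotimes_iu_ix_i^*\big)=0$ whenever $x_i\perp u_i$ for two indices $i$. The matrices $ux^*$ with $x\perp u$ span the traceless matrices. If we split each factor of $\mathcal L$ into a multiple of $I$ and a traceless part, all components with two or more traceless factors therefore vanish. This is the form (3).

Testing dissipativity on rank-one tensors gives $\sum_i\max_{\|x\|=1}\operatorname{Re}x^*D_ix\le0$. Real shifts with sum zero then make each $D_i$ dissipative. ∎

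## 3 High-order basis-update & Petrov–Galerkin integrators

Fix $p\ge1$, constants $L,M\ge1$ and $\rho>0$.

**Assumptions 1.** The right-hand side has the form (3), and the following hold for $0\le t\le T+1$.

- **A0.** $\operatorname{Re}x^*D_ix\le0$ for all $x$ and $i$.
- **A1.** $G$ is continuous and $\|G(t,Y)-G(t,Z)\|\le L\|Y-Z\|$.
- **A2.** $A\in C^{p+1}$ and $G(\cdot,A(\cdot))\in C^p$. Both functions and their derivatives up to these orders are bounded by $M$.
- **A3.** $\|(I-P(Y))F(t,Y)\|\le\varepsilon$ for all $Y\in\mathcal M$ with $\|Y-A(t)\|\le\rho$.
- **A4.** $Y_0\in\mathcal M$ and $\|Y_0-A(0)\|\le\delta$.

No bound on the $D_i$ is assumed. The initial error and the normal component are measured in the Frobenius norm only. Assumption A2 is the usual one for exponential integrators [17]. It concerns the single solution $A$, and solutions through the numerical values need not be smooth.

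*Remark 1.* As in [10], A3 includes ranks below $r$. For matrices with $2r\le\min(n_1,n_2)$, this follows inside the ball from the rank-$r$ condition, with $2\varepsilon$ in place of $\varepsilon$. To see this, extend a matrix $Y$ of rank $k<r$ by $r-k$ random singular vectors on each side, with singular values tending to zero. The expected squared normal component tends to that at $Y$, multiplied by $\prod_i(n_i-r)/(n_i-k)\ge1/4$.

The fully discrete variant needs one of two further conditions.

- **(S)** There are a scalar $\zeta$ with $|\zeta|=1$ and $\kappa\ge1$ such that $|x^*D_ix|\le\kappa\operatorname{Re}(\zeta x^*D_ix)$ for all $x$ and $i$.
- **(R)** $\|A(t)\times_iD_i^{p+1}\|\le M$ for all $t$ and $i$. In this case we put $\zeta=-1$ and $\kappa=2^p$.

For Hermitian $H_i\ge0$, condition (S) holds with $\kappa=1$ both for the heat equation, $D_i=-H_i$, and for the Schrödinger equation, $D_i=-\mathrm iH_i$.

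There are two variants, E (exact substeps) and F (fully discrete). Set
$$\omega=h^{-p/(p+1)},\qquad d=(p+1)^2,\qquad\theta=\tfrac1{10},$$
so that $(\omega h)^d=h^{p+1}$. We describe one step from $Y_k\in\mathcal M$ at time $t_k=kh$.

### 3.1 Basis construction

Define
$$\text{E: }\ R_i=(I-e^{hD_i^*}e^{hD_i})^{1/2},\qquad\qquad\text{F: }\ R_i=\tfrac12(I-J_i^d),\quad J_i=(I+\zeta D_i/\omega)^{-1}.$$
The size of $R_iu$ measures how much of $u$ is damped within one step (E), or lies at high frequencies (F).

Let $u_1,u_2,\dots$ be the left singular vectors of $(Y_k)_{(i)}$ with nonzero singular values, in decreasing order.

1. Let $m\ge0$ be maximal with $\sum_{j\le m}\|R_iu_j\|^2\le\theta^2$. Collect $u_1,\dots,u_m$ in $U'$ and the other vectors in $U''$.
2. Let $Z$ contain the orthonormal eigenvectors of $(R_iU'')^*R_iU''$ with eigenvalues at most $\theta^2$.
3. Put $U_i=[U',U''Z]$.

Then
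$$\|R_iU_i\|_2\le\sqrt2\,\theta.\tag{4}$$
The *resolved part* of $Y_k$ is $X_0=Y_k\times_{i=1}^NU_iU_i^*$. Empty bases are allowed and give $X_0=0$.

For $0<\tau\le h$, define test matrices $W_i$ and test functions $w_i$ by
$$\begin{aligned}
\text{E: }&\ W_i=e^{\tau D_i}U_i,&w_i(s)&=e^{sD_i^*}W_i,\\
\text{F: }&\ W_i=(J_i^d)^*U_i,&w_i(s)&=\sum_{j<d}\frac{(sD_i^*)^j}{j!}W_i.
\end{aligned}$$

**Lemma 1 (Test matrices).** *Let $\omega h\le1/5$. Then $\|R_i\|_2\le1$, $\|W_i\|_2\le1$, and for $0\le s\le h$,*
$$\|W_i^*e^{\tau D_i}U_i-I\|_2\le\tfrac12,\qquad\|w_i(s)-e^{sD_i^*}W_i\|_2\le h^{p+1}.$$

*Proof.* We omit $i$. In variant E the semigroup is contractive, so $0\le I-W^*e^{\tau D}U\le U^*R^2U$, and (4) applies.

In variant F, $\operatorname{Re}(\zeta x^*Dx)\ge0$ gives $\|Ju\|^2+\|(I-J)u\|^2\le\|u\|^2$. Since $\zeta DJ=\omega(I-J)$, we get $\|D^jJ^d\|_2\le\omega^j$ for $j\le d$. Hence
$$W^*e^{\tau D}U-I=U^*J^d(e^{\tau D}-I)U-2U^*RU$$
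has norm at most $\omega h+2\sqrt2\,\theta<1/2$. The Taylor remainder is at most $(\omega h)^d$. ∎

### 3.2 Parallel update

Given a tensor-valued polynomial $g$ on $[0,h]$, compute $\mathcal S_\tau(g)\in\mathcal M$ as follows.

1. **$K$-steps.** In parallel for $i=1,\dots,N$, solve on $[0,\tau]$
$$\dot K_i(s)=K_i(s)\times_iD_i+g(s)\times_{l\ne i}w_l(\tau-s)^*,\qquad K_i(0)=X_0\times_{l\ne i}w_l(\tau)^*.\tag{5}$$
2. **Basis update.** With $Q_i^0=e^{\tau D_i}U_i(W_i^*e^{\tau D_i}U_i)^{-1}$, choose
$$Q_i\in\operatorname{argmin}\big\{\|K_i(\tau)\times_i(I-QW_i^*)\|:\ \|Q-Q_i^0\|\le1\big\}.\tag{6}$$
3. **Assembly and truncation.** With $S=K_1(\tau)\times_1W_1^*$, set
$$\mathcal S_\tau(g)=\big[\!\big[\,S\times_{i=1}^NQ_i+e^{\tau\mathcal L}(Y_k-X_0)\,\big]\!\big]_r.\tag{7}$$

A time step consists of $p$ sweeps on the nodes $\tau_j=jh/p$, $1\le j\le p$. Start with $Y^{0,j}=Y_k$. For $\nu=0,\dots,p-1$, let $g^\nu$ be the polynomial of degree less than $p$ with $g^\nu(\tau_j)=G(t_k+\tau_j,Y^{\nu,j})$, and put $Y^{\nu+1,j}=\mathcal S_{\tau_j}(g^\nu)$. The result is $Y_{k+1}=Y^{p,p}$.

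Several ingredients are known. The sweeps are the fixed-point iteration of exponential collocation [17]. Parallel $K$-steps go back to [5], and reading off $S$ from a $K$-step is suggested in [1]. Steps 2 and 3 are a constrained form of reconstruction from two-sided sketches [18], which was used for time integration with random test matrices in [19]. The new elements are the choice of $U_i$ and $W_i$ and the proof that they suffice.

### 3.3 Robust error bound

**Theorem 1 (Stiffness-independent robust error bound).** *Let Assumptions 1 hold. Consider either*

- *(a) variant E with exactly solved substeps, where we put $\kappa=1$, or*
- *(b) variant F under (S) or under (R).*

*There are $c_0,C>0$, depending only on $N,p,L,M,\rho,T$ and $\kappa$, with the following property. If $\delta+\varepsilon+r^7h\le c_0$, then*
$$\|Y_k-A(t_k)\|\le C\big(\delta+\varepsilon+r^{2p+3}h^p\big),\qquad0\le kh\le T.$$
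*In particular, $c_0$ and $C$ are independent of the norms $\|D_i\|_2$, the dimensions $n_i$, the rank, and all singular values.*

Below, $c$ denotes constants with the same dependence as $C$. The integrator does not use $\varepsilon$, so by a limiting argument we may assume $\varepsilon>0$. For the analysis we set
$$L_1=L+2M/\rho,\qquad\Lambda=3L_1r,\qquad\eta_0=e^{L(T+1)}\big(\delta+(T+1)\varepsilon\big),$$
$$H=10^4(\kappa drp)^2/\omega,\qquad\lambda=10^4\big(\eta_0+\sqrt r\,MH^{p+1}\big).$$
We have $\sqrt r\Lambda H\le c(r^7h)^{1/2}$. For small $c_0$, therefore,
$$\omega h\le\tfrac15,\qquad\sqrt r\,\Lambda H\le\tfrac1{10},\qquad\frac hH\le\frac{10^{-4}}{(rp)^2},\qquad\eta_0\le\frac\rho4.\tag{8}$$
In particular $H\le1$ and $\Lambda h\le1/10$. Moreover,
$$\varepsilon+h^p\le\lambda\le c\big(\delta+\varepsilon+r^{2p+3}h^p\big).\tag{9}$$

## 4 Frequency bound for the singular vectors

We first show that $G$ acts on each matricization by bounded left and right multiplications, up to a small remainder. This is related to the comparison lemma of Zhang and Hu [9]; see also [10, Lemma 3.1].

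**Lemma 2 (Multiplicative form).** *Let $B$ solve (1) on $[a,b]\subset[0,T+1]$, with $\|B(t)-A(t)\|\le\rho/4$ and*
$$\eta:=e^{L(b-a)}\big(\operatorname{dist}(B(a),\mathcal M)+(b-a)\varepsilon\big)\le\rho/4.$$
*Then $\operatorname{dist}(B(t),\mathcal M)\le\eta$. For each $i$ there are continuous matrix functions $\alpha,\beta$ with $\|\alpha\|,\|\beta\|\le\Lambda$ and*
$$\|G(t,B)_{(i)}-\alpha B_{(i)}-B_{(i)}\beta\|\le3\varepsilon+2\Lambda\eta.\tag{10}$$

*Proof.* (a) Let $Y\in\mathcal M$ be nearest to $B(t)$. Then $P(Y)(B-Y)=0$. As long as the distance is at most $\rho/2$, A0, A1 and A3 give
$$\operatorname{Re}\langle B-Y,F(t,B)\rangle\le L\|B-Y\|^2+\varepsilon\|B-Y\|.$$
Where the distance is positive, its upper right derivative is thus at most $L\operatorname{dist}+\varepsilon$. Gronwall's inequality proves the first claim.

(b) Fix $t$, and write $Y_{(i)}=\sum_{j\le q}\sigma_ju_jv_j^*$ with $q\le r$ and $\sigma_{q+1}=0$. Let $Y^{<j}\in\mathcal M$ retain the first $j-1$ terms, and put
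$$G_j=\Big(I-\sum_{l<j}u_lu_l^*\Big)\,G(t,Y)_{(i)}\,\Big(I-\sum_{l<j}v_lv_l^*\Big).$$
This two-sided projection annihilates the tangent space at $Y^{<j}$, which contains $\mathcal LY^{<j}$.

If $\|Y-Y^{<j}\|\le\rho/2$, then A1 and A3 give $\|G_j\|\le\varepsilon+L\|Y-Y^{<j}\|$. Otherwise, $\|G_j\|\le M+L\rho/2\le L_1\|Y-Y^{<j}\|$. In both cases,
$$\|G_j\|\le\varepsilon+L_1\sqrt r\,\sigma_j.$$

Let $j_0$ be the first index with $L_1\sqrt r\sigma_{j_0}\le\varepsilon$, so that $\|G_{j_0}\|\le2\varepsilon$. For $j<j_0$ there is an orthogonal splitting
$$G_j-G_{j+1}=x_jv_j^*+u_jy_j^*,\qquad\|x_j\|^2+\|y_j\|^2\le4L_1^2r\sigma_j^2.$$
Set $\alpha_0=\sum_{j<j_0}x_ju_j^*/\sigma_j$ and $\beta_0=\sum_{j<j_0}v_jy_j^*/\sigma_j$. Then
$$G(t,Y)_{(i)}=\alpha_0Y_{(i)}+Y_{(i)}\beta_0+G_{j_0},\qquad\|\alpha_0\|^2+\|\beta_0\|^2\le(2L_1r)^2.$$
Replacing $Y$ by $B$ leaves a residual of norm at most $\mu:=2\varepsilon+4L_1r\eta$.

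(c) Let $(\alpha,\beta)$ minimize the strictly convex quadratic
$$\|G(t,B)_{(i)}-\alpha B_{(i)}-B_{(i)}\beta\|^2+\Big(\frac\mu{2L_1r}\Big)^2\big(\|\alpha\|^2+\|\beta\|^2\big).$$
The minimizer is continuous in $t$. By (b) the minimum is at most $2\mu^2$, which gives the stated bounds. ∎

Let $\Phi,\Psi$ be the propagators from time $t$ to $t+s$ of $\dot\Phi=(D_i+\alpha)\Phi$ and $\dot\Psi=\Psi(\widehat D_i+\beta)$. Variation of constants yields
$$\begin{gathered}
\|B(t+s)_{(i)}-\Phi B(t)_{(i)}\Psi\|\le se^{2\Lambda s}(3\varepsilon+2\Lambda\eta),\\
\|\Phi\|_2,\|\Psi\|_2\le e^{\Lambda s},\qquad\|\Phi-e^{sD_i}\|\le e^{\Lambda s}-1.
\end{gathered}\tag{11}$$

The next result is the central estimate. Its weights are close to one for all singular values well above $\lambda$, however small these are compared with $\|A\|$.

**Proposition 2 (Frequency bound).** *Assume the hypotheses of Theorem 1 and (8). Let $t\le T$, let $A(t)_{(i)}=\sum_j\sigma_ju_jv_j^*$ be a singular value decomposition, and put $\gamma_j=\sigma_j^2/(\lambda^2+\sigma_j^2)$. Then*
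$$\sum_{j\le r}\gamma_j\|R_iu_j\|^2\le\theta^2/4.\tag{12}$$
*Under (S) we also have*
$$\sum_{j\le r}\gamma_j\operatorname{Re}(\zeta u_j^*D_iu_j)\le5(rp)^2/H.\tag{13}$$

*Proof.* We identify tensors with their $i$-th matricizations and omit $i$. Lemma 2 applies to $A$ on $[0,T+1]$ with $\eta\le\eta_0$. The residual in (10) is then at most $3\Lambda\eta_0$.

(a) *A regularized volume.* Define
$$\ell(X)=\tfrac12\log\det(I+\lambda^{-2}X^*X).$$Its gradient is $\Xi(X)=X(\lambda^2I+X^*X)^{-1}$. If $X$ is within $\lambda$ of a matrix of rank at most $r$, its weights satisfy $\sum_j\gamma_j\le r+1\le2r$. Hence
$$\|\Xi(X)\|\le2\sqrt r/\lambda.\tag{14}$$

By the differential equation,
$$\langle\Xi(A),\dot A\rangle=\sum_j\gamma_j\big(u_j^*Du_j+v_j^*\widehat Dv_j\big)+\langle\Xi(A),G(t,A)\rangle.\tag{15}$$
By (10), the modulus of the last term is at most
$$\sum_j\gamma_j\big(|u_j^*\alpha u_j|+|v_j^*\beta v_j|\big)+\frac{2\sqrt r}\lambda\,3\Lambda\eta_0\le3\sqrt r\Lambda.$$
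Let $A_r=\sum_{j\le r}\sigma_ju_jv_j^*$. The same identity and bound hold with $\Xi(A_r)$ in place of $\Xi(A)$ and with sums over $j\le r$.

Taking real parts in (15) and using A0 gives $\frac{d}{dt}\ell(A)\le3\sqrt r\Lambda$ at all times. Therefore
$$\ell(A(t+s))\le\ell(A(t))+\tfrac3{10},\qquad0\le s\le H.\tag{16}$$

(b) *A scalar polynomial.* Let $\widetilde A(s)$ be the Taylor polynomial of degree $p$ of $A(t+s)$. From (14) and the definition of $\lambda$ we get, for $0\le s\le H$,
$$|\ell(\widetilde A(s))-\ell(A(t+s))|\le2\cdot10^{-4},\qquad0\le\ell(A(t))-\ell(A_r)\le\frac{\eta_0^2}{2\lambda^2}\le10^{-4}.\tag{17}$$

Consider
$$f(s)=\frac{\det(I+\lambda^{-2}A_r^*\widetilde A(s))}{\det(I+\lambda^{-2}A_r^*A_r)}.$$
Since $A_r$ has rank at most $r$, this is a polynomial of degree at most $rp$. It satisfies $f(0)=1$ and $f'(0)=\langle\Xi(A_r),\dot A(t)\rangle$.

The Cauchy–Binet formula gives $|\det X^*Y|^2\le\det(X^*X)\det(Y^*Y)$. We apply this to the matrices obtained by stacking $I$ on $A_r/\lambda$ and on $\widetilde A(s)/\lambda$. With (16) and (17), this yields
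$$|f(s)|\le\exp\big(\ell(\widetilde A(s))-\ell(A_r)\big)\le2,\qquad0\le s\le H.\tag{18}$$

Markov's inequality [22] states that a polynomial of degree $n$ satisfies $\max|f'|\le2n^2H^{-1}\max|f|$ on $[0,H]$. Thus
$$|f'(s)|\le4(rp)^2/H,\qquad0\le s\le H.\tag{19}$$

(c) *Variant F under (S).* Multiply the rank-$r$ version of (15) by $\zeta$ and take real parts. By (S), the terms with $\widehat D$ are nonnegative. Hence (19) and (8) give (13).

Put $a(x)=\operatorname{Re}(\zeta x^*Dx)$. Splitting $\zeta D$ into its Hermitian and skew-Hermitian parts shows that $|x^*Dy|\le2\kappa\sqrt{a(x)a(y)}$. For $z=(I-J)u$ we have $\omega z=\zeta D(u-z)$, and so
$$\omega\|z\|^2\le2\kappa\sqrt{a(z)a(u)}-a(z)\le\kappa^2a(u).$$
Since $\|Ru\|\le\frac d2\|(I-J)u\|$, the sum in (12) is at most $5(\kappa drp)^2/(4\omega H)<\theta^2/4$.

(d) *Variant E.* By (19) and (8), $|f(h)|\ge1-4\cdot10^{-4}$. The first inequality in (18), together with (17), implies
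$$\ell(A(t+h))\ge\ell(A(t))-8\cdot10^{-4}.$$

Use (11) with $s=h$ and put $\widehat\Phi=e^{\Lambda h}\Phi$. The function $\ell$ increases with each singular value, so (14) gives
$$\ell(A(t+h))\le\ell(\Phi A(t)\Psi)+10^{-4}\le\ell(\widehat\Phi A(t))+10^{-4}.$$

Since $\|\widehat\Phi-e^{hD}\|_2\le e^{2\Lambda h}-1$, unit vectors satisfy $\|\widehat\Phi u\|^2\le1-\|Ru\|^2+5\Lambda h$. Concavity of $\log\det$ now yields
$$2\ell(\widehat\Phi A(t))-2\ell(A(t))\le\sum_j\gamma_j\big(\|\widehat\Phi u_j\|^2-1\big)\le-\sum_j\gamma_j\|Ru_j\|^2+10r\Lambda h.$$
By (8), $10r\Lambda h\le10^{-4}$. The three displays bound the sum in (12) by $19\cdot10^{-4}<\theta^2/4$.

(e) *Variant F under (R).* Generators of contraction semigroups satisfy $\|Du\|^2\le4\|u\|\|D^2u\|$ [23]. Iterating this inequality and using $\sigma_j\|D^{p+1}u_j\|\le M$, we obtain $\|Du_j\|\le2^p(M/\sigma_j)^{1/(p+1)}$.

Furthermore, $\|Ru\|\le d\|Du\|/(2\omega)$, $\gamma_j\le(\sigma_j/\lambda)^{2/(p+1)}$ and $\lambda\ge MH^{p+1}$. The sum in (12) is therefore at most $r(\kappa d)^2/(2\omega H)^2<\theta^2/4$. ∎

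## 5 Robust error bound for the high-order integrators

Let $e_k=\|Y_k-A(t_k)\|$. The error can be arbitrarily rough. Even so, the basis construction leaves out only a part of $Y_k$ of comparable size.

**Lemma 3 (Resolved part).** $\|Y_k-X_0\|\le20N(e_k+\lambda)$.

*Proof.* Fix a mode and work with its matricizations. With the singular vectors of $A(t_k)$, put $\Theta=R\sum_{j\le r}\gamma_ju_ju_j^*$. Then $\|R-\Theta\|_2\le1$, and (12) gives $\|\Theta\|\le\theta/2$.

Since $(1-\gamma_j)^2\sigma_j^2\le\lambda^2\gamma_j$, (12) also gives $\|(R-\Theta)A(t_k)\|\le\lambda\theta/2+\eta_0\le\lambda$. Thus
$$RY_k=\Theta Y_k+E,\qquad\|E\|\le e_k+\lambda.\tag{20}$$

Now use the singular value decomposition of $Y_k$ from Section 3.1. If $U''$ is empty, nothing is left out in this mode. Otherwise, let the diagonal matrix $\Sigma''$ contain the singular values belonging to $U''$, and let $\sigma$ be the largest of them.

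Multiply (20) by the first $m+1$ right singular vectors, each divided by its singular value. Maximality of $m$ gives $\theta<\theta/2+\|E\|/\sigma$. Multiplying (20) instead by the right singular vectors belonging to $U''$, we obtain
$$\|RU''\Sigma''\|\le\theta\sigma/2+\|E\|\le2\|E\|.$$
By the choice of $Z$,
$$\|(I-UU^*)Y_k\|=\|(I-ZZ^*)\Sigma''\|\le\theta^{-1}\|RU''\Sigma''\|\le20\|E\|.$$
Summing over the modes completes the proof. ∎

**Lemma 4 (Reconstruction).** *Let $X$ be a tensor. Suppose that for every $i$ there is a matrix $\bar Q_i$ with $\|\bar Q_i-Q_i^0\|\le1$ and*
$$\|X\times_i(I-\bar Q_iW_i^*)\|\le\xi,\qquad\|K_i(\tau)-X\times_{l\ne i}W_l^*\|\le\xi.$$
*Then $\|S\times_{i=1}^NQ_i-X\|\le c_N\xi$, where $c_N$ depends only on $N$.*

*Proof.* By Lemma 1, $\|Q_i^0\|_2\le2$, so $Q_i$ and $\bar Q_i$ have spectral norm at most 3. The objective in (6) is at most $5\xi$ at $\bar Q_i$, and hence also at $Q_i$. Consequently
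$$\|X\times_{l\ne i}W_l^*\times_i(I-Q_iW_i^*)\|\le9\xi.$$
Multiply by $\bar Q_l$ in all modes $l\ne i$. Telescoping gives $\|X-X\times_{l\ne i}\bar Q_lW_l^*\|\le3^{N-1}\xi$, and therefore
$$\|X\times_i(I-Q_iW_i^*)\|\le13\cdot3^{N-1}\xi.$$
A second telescoping bounds $X-X\times_{i=1}^NQ_iW_i^*$. The claim follows since $\|S-X\times_{i=1}^NW_i^*\|\le\xi$. ∎

*Proof of Theorem 1.* Assume inductively that $e_k+\lambda\le\rho/(100N)$. In parts (a) and (b), time is measured from $t_k$.

(a) *One parallel update.* Let $\Delta=\max_{0\le s\le h}\|g(s)-G(s,A(s))\|$, and define
$$X=e^{\tau\mathcal L}X_0+\int_0^\tau e^{(\tau-s)\mathcal L}g(s)\,ds.$$
Let $B$ and $\widetilde B$ solve (1) with initial values $X_0$ and $Y_k$. By Lemma 3, A0 and A1, both stay within $25N(e_k+\lambda)\le\rho/4$ of $A$ on $[0,h]$. Lemma 2 thus applies to both, with $\eta\le2h\varepsilon$. Variation of constants gives
$$\|X-B(\tau)\|+\|X+e^{\tau\mathcal L}(Y_k-X_0)-\widetilde B(\tau)\|\le ch(\Delta+e_k+\lambda).\tag{21}$$

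We check the hypotheses of Lemma 4. Apply (11) to $B$ in mode $i$, and put $V_i=\Phi U_i$. Then $B(\tau)_{(i)}$ is within $5h\varepsilon$ of a matrix whose columns lie in the range of $V_i$. Moreover, $\|V_i-e^{\tau D_i}U_i\|\le1/8$, so Lemma 1 gives $\|(W_i^*V_i)^{-1}\|_2\le8/3$.

For $\bar Q_i=V_i(W_i^*V_i)^{-1}$ we have
$$\bar Q_i-Q_i^0=(I-Q_i^0W_i^*)(V_i-e^{\tau D_i}U_i)(W_i^*V_i)^{-1},$$
which has norm at most $3\cdot\frac18\cdot\frac83=1$. Since $(I-\bar Q_iW_i^*)V_i=0$,
$$\|X\times_i(I-\bar Q_iW_i^*)\|\le4\big(5h\varepsilon+\|X-B(\tau)\|\big).$$

If $w_l(s)=e^{sD_l^*}W_l$, then variation of constants in (5) gives exactly $K_i(\tau)=X\times_{l\ne i}W_l^*$. In variant F, Lemma 1 bounds the deviation by
$$ch^{p+1}\big(\|X_0\|+h\max\|g\|\big)\le ch^{p+1}(1+\Delta).$$
In view of (9), Lemma 4 therefore holds with $\xi=ch(\Delta+e_k+\lambda)$.

By (21), the tensor truncated in (7) is within $c\xi$ of $\widetilde B(\tau)$. The latter is within $2h\varepsilon$ of $\mathcal M$ and within $e^{Lh}e_k$ of $A(\tau)$. Using (2), we conclude that
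$$\|\mathcal S_\tau(g)-A(\tau)\|\le e_k+ch(\Delta+e_k+\lambda).\tag{22}$$
No smoothness of $B$ or $\widetilde B$ has been used.

(b) *The sweeps.* Let $E_\nu=\max_j\|Y^{\nu,j}-A(\tau_j)\|$, so that $E_0\le e_k+Mh$. By A1, A2 and the interpolation error formula, $g^\nu$ has $\Delta\le c(E_\nu+h^p)$. Hence (22) gives
$$E_{\nu+1}\le e_k+ch(E_\nu+e_k+\lambda).$$
After $p$ sweeps,
$$e_{k+1}\le E_p\le e_k+ch(e_k+\lambda)+ch^{p+1}\le e_k+ch(e_k+\lambda).$$

(c) *The global error.* It follows that $e_k+\lambda\le e^{cT}(\delta+\lambda)$ for $kh\le T$. By (9) and $r^{2p+3}h^p\le(r^7h)^p$, this is below $\rho/(100N)$ for small $c_0$. The induction closes, and (9) gives the stated bound. ∎

## 6 Implementation details

In variant F, the source term in (5) is a polynomial $\sum_jf_js^j/j!$ of degree less than $p+(N-1)d$. Therefore
$$K_i(\tau)=K_i(0)\times_ie^{\tau D_i}+\sum_j\tau^{j+1}f_j\times_i\varphi_{j+1}(\tau D_i),\qquad\varphi_j(z)=\sum_{l\ge0}\frac{z^l}{(l+j)!}.$$
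Only functions of the individual matrices $D_i$ occur, and they act on at most $r^{N-1}$ columns. The function $G$ is evaluated only on $\mathcal M$, and only through contractions with slim matrices in all modes but one.

To solve (6), write $K=K_i(\tau)_{(i)}$ and $S_i=W_i^*K$. A minimizer is
$$Q_i=Q_i^0+(K-Q_i^0S_i)S_i^*(S_iS_i^*+\mu I)^+,$$
where $\mu\ge0$ is the smallest value for which the constraint holds. This is a monotone scalar problem. Both summands in (7) lie in $\mathcal M$, so the truncation works with at most $2r$ columns per mode.

The number of resolvent solves, $\varphi$-functions, contractions and factorizations per step thus depends only on $p$ and $N$. No function of the full operator $\mathcal L$ is needed other than its exponential, which factorizes.

In variant E, the basis construction needs only the Gram matrix of the propagated singular vectors. The test functions solve the dissipative equations $\dot w_i=D_i^*w_i$. The substeps are linear and low-dimensional, but their sources may oscillate. We do not claim a stiffness-independent cost for solving them.

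## 7 Example: a stiff Schrödinger equation with rough potentials

Let $H_i\ge0$ be discrete one-dimensional negative Laplacians. Let $\mathcal V_i$ be real diagonal potentials, and let $\mathcal W$ be entrywise multiplication by a real interaction potential. Consider
$$\mathrm i\dot A=\mathcal HA:=\sum_iA\times_i(H_i+\mathcal V_i)+\mathcal WA,\qquad\|A(0)\|=1.$$
Take $D_i=-\mathrm iH_i$. On uniform grids with periodic or Dirichlet conditions, all matrix functions in Section 6 can then be applied by fast Fourier or sine transforms.

Condition (S) holds with $\zeta=\mathrm i$ and $\kappa=1$. Assumption A1 holds with $L=1+\sum_i\|\mathcal V_i\|_2+\|\mathcal W\|_2$. The one-particle terms are tangential, so A3 holds with $\rho=1$ and some $\varepsilon\le2\|\mathcal W\|_2$.

Suppose that $A(0)$ is a superposition of eigenstates of $\mathcal H$ with energies in $[-E,E]$. Then $\|A^{(j)}(t)\|\le E^j$ for all $t$, and A2 holds with $M=L\max(1,E)^{p+1}$.

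Theorem 1(b) therefore applies with constants that are independent of the mesh. The potentials may be discontinuous, in which case $\|A\times_iH_i^2\|$ need not stay bounded under refinement. The order in $h$ is nevertheless $p$.

## 8 Summary and conclusion

Under the normal-component assumption and smoothness in time, semilinear problems with a dissipative Kronecker-sum part admit fixed-rank integrators of every order with stiffness-independent robust error bounds. Under (S) or (R), a fixed number of one-dimensional operations per step suffices. The mechanism is Proposition 2. A determinant of the Taylor polynomial of the solution cannot vary quickly, and this limits the damping of all relevant singular vectors and, under (S), their mean frequency.

The result has the following limits.

- It concerns the integrators of Section 3, and not those of [1]. It does not provide the exact conservation properties of a Galerkin step.
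- It retains A3 and assumes exact arithmetic.
- The powers of $r$ and the constants have not been optimized, and no numerical experiments are reported.
- Problems that satisfy neither (S) nor (R) are covered only with exact substeps. Whether they admit a cost per step that is independent of the stiffness remains open.
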